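# A Sharp Bound on the Advantage of Time-Varying Jamming Power in Wireless Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-square stabilization of a disturbed linear plant is studied for a channel whose failure probability is a concave function of a jammer's interference power. The jammer's energy in every time window is bounded by an affine function of the window length. We ask how much average power the jammer can save by varying its power over time. We show that the saving is at most a factor $\nu$, the largest ratio of unstable modes to inputs in a subsystem. Specifically, if some controller withstands the constant power $\nu\hat\phi$, then a static gain withstands every attack of average power $\hat\phi$, whatever its burst allowance. The factor is attained by a family of ring plants. For single-input plants, $\nu$ is the number of unstable eigenvalues, and on an interference-limited Rayleigh channel the saving tends to $\nu$ as these eigenvalues all become large. For single-input plants and attacks scheduled in advance, we also find the exact threshold when the controller can preview the jamming power. The saving then vanishes if no quotient of two distinct unstable eigenvalues is a root of unity.

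## I. Introduction

A jammer can disable a wireless control loop without altering the content of any packet. Its main limitation is energy, so a basic measure of the security of a plant is the average jamming power that a well-designed controller can withstand.

Attacks of limited duration and frequency were analyzed by De Persis and Tesi [1]. Finite-horizon attack schedules and power levels were optimized in [2], [3], and control and transmission power were designed jointly against i.i.d. jamming power in [4]. Cetinkaya, Ishii, and Hayakawa [5], [6] let the jammer choose a different power $\phi(t)$ at each time, so that a packet is lost with probability $p(\phi(t))$. In [6], they showed that under disturbance it is not enough to bound the long-run average power. They then bounded the energy in every time window and gave sufficient conditions, in terms of matrix norms, for a given gain to keep the first moment of the state bounded.

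If the power is constant, the losses are i.i.d. and the limit of stabilization is classical. A single-input plant can be stabilized in mean square under the power $\psi$ if and only if $p(\psi)M^2<1$, where $M$ is the product of the moduli of its unstable eigenvalues [7], [8]. Related limits for periodic transmission schedules appear in [9].

In this paper we ask what the freedom to vary the power is worth. Pulsed jamming is known to pay off in communications when the error probability is not concave in the power [10]. The outage probabilities in [6] are concave, however. Constant power therefore maximizes the long-run loss rate, and the conditions of [6] treat every attack of average power $\hat\phi$ like the constant attack $\hat\phi$. It may seem that nothing can be gained. We show that the jammer can gain, and we determine the largest possible gain.

1. Varying the power is worth at most a factor $\nu$, which never exceeds the controllability index, even if the jammer observes the state (Theorem III.1). For a single-input plant with $n$ unstable eigenvalues, a static gain suffices whenever
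$$p(n\hat\phi)M^2<1.$$
2. The factor is attained by ring plants (Example III.1). For single-input plants with large eigenvalues, a randomly jittered pulse train shows that the condition above is nearly necessary, even for nonlinear and randomized causal controllers (Theorem III.6).
3. For single-input plants, we give a necessary and sufficient condition for the case where the attack is scheduled in advance and the controller can preview it (Theorem III.7). For generic plants it is $p(\hat\phi)M^2<1$. The jammer's advantage against such plants thus comes from being unpredictable.

The exceptional plants in the last result have eigenvalue cycles, a notion introduced by Park and Sahai [11] for Kalman filtering with i.i.d. losses. To our knowledge, the thresholds for constant and time-varying power have not been compared before.

Section II sets up the problem and Section III contains the results. Section IV gives numerical examples, and Section V concludes. One lemma is proved in the Appendix.

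We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_P^2\triangleq x^\top Px$. The symbol $W$ denotes a subspace of real *row* vectors, on which matrices act from the right. If $WA^N=W$, then $A^N|_W$ is the restriction of this action. We set $0^0=1$ and $\sup\emptyset=0$.

## II. Networked Control Under Time-Varying Jamming

### A. System and Channel Model

Following [6], we consider
$$x(t+1)=Ax(t)+(1-l(t))Bu(t)+w(t),\qquad x(0)=x_0,\tag{1}$$
$$l(t)=\mathbf 1[r(t)\le p(\phi(t))],\tag{2}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\phi(t)\ge0$ is the jamming power. There is a filtration $\{\mathcal F_t\}$ such that $u(t)$ and $\phi(t)$ are $\mathcal F_t$-measurable, while $w(t)$ and $r(t)$ are $\mathcal F_{t+1}$-measurable. The variable $r(t)$ is uniform on $[0,1]$ and independent of $\mathcal F_t$. The disturbance $w(t)$ may depend on current and past failures.

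**Assumption II.1.** The function $p\colon[0,\infty)\to[0,1]$ is continuous, nondecreasing, concave, and not identically zero. The pair $(A,B)$ is controllable, and every eigenvalue of $A$ has modulus at least one.

This assumption is in force throughout, and $M\triangleq|\det A|$. Both outage models in [6] satisfy the conditions on $p$. For other channels, our sufficient conditions hold with a concave upper bound in place of $p$, as in [5], [6].

**Remark II.1.** For a general stabilizable plant, the results apply to its unstable part, and $n$ is the dimension of that part. Our stabilizing controllers are linear with bounded gains, so they also keep the moments of the stable part bounded. Conversely, a controller for the whole plant yields one for the unstable part by simulating the undisturbed stable part. ◁

### B. Attacks and Controllers

For $\kappa\ge0$ and $\hat\phi>0$, let $\mathcal A(\kappa,\hat\phi)$ be the class of attacks that satisfy the window constraint of [6]: almost surely,
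$$\sum_{i=t_1}^{t_2-1}\phi(i)\le\kappa+\hat\phi\,(t_2-t_1),\qquad 0\le t_1<t_2.\tag{3}$$
An attack is *blind* if the whole process $\phi$ is $\mathcal F_0$-measurable. It is then independent of $r$, as assumed in [6]. Other attacks may react to the state and to past failures.

A controller is *causal* if $u(t)$ is a measurable function of the states and powers up to time $t$, the earlier failures, and a private random seed. A controller *with preview* may also use future powers. Preview is considered only for blind attacks. The random attacks and disturbances that we construct are independent of the seed.

A controller *tolerates* an attack if $\sup_t\mathbb E\|x(t)\|^2<\infty$ for every $x_0$ and every disturbance with $\sup_t\mathbb E\|w(t)\|^2<\infty$. We compare three thresholds.

- $\phi_{\rm c}$ is the supremum of the $\psi$ such that some causal controller tolerates the constant attack $\phi\equiv\psi$.
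- $\phi_{\rm v}$ is the supremum of the $\hat\phi$ such that, for each $\kappa$, some causal controller tolerates all attacks in $\mathcal A(\kappa,\hat\phi)$.
- $\phi_{\rm p}$ is defined like $\phi_{\rm v}$, but with blind attacks and controllers with preview.

Clearly $\phi_{\rm v}\le\phi_{\rm p}\le\phi_{\rm c}$. For $m=1$, the constant attack $\psi$ can be tolerated if and only if [7], [8]
$$p(\psi)M^2<1.\tag{4}$$

## III. Analysis of the Jammer's Advantage

We first bound the advantage from above. We then give attacks that attain or approach the bound, and finally study the effect of preview.

### A. Stabilization with a Static Gain

A subspace $W$ with $WA=W$ describes a subsystem with $\dim W$ modes and $\dim WB$ independent inputs. Let
$$\nu\triangleq\max\Big\{\frac{\dim W}{\dim WB}\;:\;W\ne\{0\},\ WA=W\Big\}.\tag{5}$$
If $[B,AB,\dots,A^{j-1}B]$ has rank $n$, then $\dim W\le j\dim WB$ for every such $W$. Hence $\nu$ is at most the controllability index. We have $\nu=n$ if $m=1$, and $\nu=1$ if $B$ has rank $n$.

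**Theorem III.1.** *Let $\hat\phi>0$, and suppose that some causal controller tolerates the constant attack $\nu\hat\phi$. For $m=1$, this means*
$$p(n\hat\phi)M^2<1.\tag{6}$$
*Then there exist a gain $K$ and scalars $\mu,\gamma\ge0$, $\theta\in(0,1)$ such that, for every $\kappa\ge0$ and every attack in $\mathcal A(\kappa,\hat\phi)$, the control $u(t)=Kx(t)$ gives*
$$\big(\mathbb E\|x(t)\|^2\big)^{\frac12}\le\mu e^{\gamma\kappa/2}\Big(\theta^{t/2}\|x_0\|+\max_{i<t}\big(\mathbb E\|w(i)\|^2\big)^{\frac12}\Big),\quad t\ge1.\tag{7}$$
*In particular, $\phi_{\rm c}/\nu\le\phi_{\rm v}\le\phi_{\rm c}$.*

The gain does not depend on $\kappa$, and it needs no measurement of the jamming power. We design it for a fictitious channel with fewer losses and a faster required decay rate. The extra decay then pays for the jammer's bursts.

The proof uses the modified Riccati map [8]. For $P\succeq0$ and $\pi\in[0,1]$, define $R_\pi(P)$ by
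$$x^\top R_\pi(P)x=\pi\|Ax\|_P^2+(1-\pi)\min_u\|Ax+Bu\|_P^2.\tag{8}$$
This map is positively homogeneous in $P$, continuous on $P\succ0$, and nondecreasing in $\pi$. It satisfies $\pi A^\top PA\preceq R_\pi(P)\preceq A^\top PA$. We start with an elementary determinant identity.

**Lemma III.2.** *Let $G\in\mathbb R^{k\times n}$ and let $X\succ0$ be $k\times k$. Then $R_\pi(G^\top XG)=(GA)^\top X^+GA$, where $X^+\succeq0$ and*
$$\det X^+=\pi^{\operatorname{rank}GB}\det X.\tag{9}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $X^{1/2}GB$. The minimum in (8) equals $\|(I-\Pi)X^{1/2}GAx\|^2$. Hence we can take $X^+=X^{1/2}(I-(1-\pi)\Pi)X^{1/2}$. ∎

The identity gives a test for periodic attacks, including constant ones.

**Lemma III.3.** *Let $\phi$ be deterministic and $N$-periodic, and let $W\neq\{0\}$ satisfy $WA^N=W$. If*
$$|\det(A^N|_W)|^2\prod_{j=0}^{N-1}p\big(\phi(N-1-j)\big)^{\dim WA^jB}\ge1,\tag{10}$$
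*then no controller, with or without preview, tolerates $\phi$.*

*Proof.* Extend $\phi$ periodically to negative times. Let the rows of $G$ be an orthonormal basis of $W$, and write $GA^N=CG$. Set $P_0=G^\top G$ and $P_{j+1}=R_{p(\phi(-1-j))}(P_j)$.

By Lemma III.2, $P_j=(GA^j)^\top X_jGA^j$, where $X_0=I$. Each $X_j$ is positive definite, because the factors in (10) are positive. Thus $P_{iN}=G^\top(C^i)^\top X_{iN}C^iG$. By (9) and (10), the matrix $(C^i)^\top X_{iN}C^i$ has determinant at least one, so $\operatorname{tr}P_{iN}\ge1$.

Let $w(t)$ be bounded, with zero mean and identity covariance, and independent of $(\mathcal F_t,r(t))$. For $t=hN$ and $0\le j<t$, conditioning on $\mathcal F_{t-j-1}$ gives
$$\mathbb E\|x(t-j)\|_{P_j}^2\ge\mathbb E\|x(t-j-1)\|_{P_{j+1}}^2+\operatorname{tr}P_j.$$
Chaining these inequalities yields $\mathbb E\|x(hN)\|^2\ge h$. ∎

The next lemma says how much decay is gained by lowering the loss probability. Its proof uses a perturbed eigenvector, a standard device of nonlinear Perron–Frobenius theory [12].

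**Lemma III.4.** *Suppose that some causal controller tolerates the constant attack $\psi>0$. Then for each $c\in(0,1]$ there exist $P\succ0$ and $\theta\in(0,1)$ such that*
$$R_{cp(\psi)}(P)\preceq\theta c^{1/\nu}P.\tag{11}$$

*Proof.* Lemma III.3 with $N=1$ gives
$$|\det(A|_W)|^2\,p(\psi)^{\dim WB}<1\quad\text{whenever }WA=W\ne\{0\}.\tag{12}$$

Let $\pi=cp(\psi)$, which is positive by Assumption II.1. For $\varepsilon>0$, consider the map that sends $P$ to $R_\pi(P)+\varepsilon I$ divided by its trace. It is a continuous self-map of the nonempty compact convex set
$$\Big\{P:\operatorname{tr}P=1,\ P\succeq\frac{\varepsilon}{\|A\|^2+n\varepsilon}I\Big\}.$$
By Brouwer's theorem, this set contains a matrix $P_\varepsilon$ with $R_\pi(P_\varepsilon)+\varepsilon I=\beta_\varepsilon P_\varepsilon$, where $0<\beta_\varepsilon\le\|A\|^2+n\varepsilon$. Let $(P_*,\beta)$ be a limit point of $(P_\varepsilon,\beta_\varepsilon)$ as $\varepsilon\to0$. It suffices to prove $\beta<c^{1/\nu}$, since then some $P_\varepsilon$ satisfies (11).

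Passing to the limit gives
$$\pi A^\top P_*A\preceq\beta P_*\preceq R_\pi(P_*).$$
For the second inequality, we fix $u$ in (8), take the limit, and then minimize over $u$. The first inequality shows that $A\ker P_*\subseteq\ker P_*$. Since $A$ is invertible, the row space $W$ of $P_*$ satisfies $WA=W$. It is nonzero because $\operatorname{tr}P_*=1$.

Let $k=\dim W$ and $d=\dim WB$. Write $P_*=G^\top XG$ and $GA=CG$, where the rows of $G$ are a basis of $W$ and $X\succ0$. The second inequality becomes $\beta X\preceq C^\top X^+C$. Taking determinants and using (9), (12), and $d\ge k/\nu$, we obtain
$$\beta^k\le(\det C)^2\,c^d\,p(\psi)^d<c^d\le c^{k/\nu}.\qquad∎$$

Only (12) was used in this argument. For $m=1$, (12) is equivalent to (4), so the proof below also applies directly under (6).

*Proof of Theorem III.1.* Let $\psi=\nu\hat\phi$, and choose $\gamma\ge0$ such that $\gamma p(\psi)$ is a supergradient of $p$ at $\psi$. For all $\phi\ge0$,
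$$p(\phi)\le p(\psi)\big(1+\gamma(\phi-\psi)\big)\le\pi e^{\gamma\phi},\qquad\pi\triangleq p(\psi)e^{-\gamma\psi}.\tag{13}$$
Apply Lemma III.4 with $c=e^{-\gamma\psi}$. Since $c^{1/\nu}=e^{-\gamma\hat\phi}$, we obtain $R_\pi(P)\preceq\theta e^{-\gamma\hat\phi}P$.

Let $K=-(B^\top PB)^\dagger B^\top PA$, where $\dagger$ denotes the pseudoinverse, and let $A_K=A+BK$. The input $u=Kx$ attains the minimum in (8). For every $\pi'\in[0,1]$, therefore,
$$R_{\pi'}(P)=A_K^\top PA_K+\pi'\big(A^\top PA-A_K^\top PA_K\big),$$
and both terms are positive semidefinite. By (13) and $e^{\gamma\phi}\ge1$,
$$R_{p(\phi)}(P)\preceq e^{\gamma\phi}R_\pi(P)\preceq\theta e^{\gamma(\phi-\hat\phi)}P,\qquad\phi\ge0.\tag{14}$$

Let $F(t,s)$ be the random closed-loop transition matrix from time $s$ to time $t$. Let $v$ be $\mathcal F_s$-measurable and square integrable. By (14),
$$\theta^{-(t-s)}\exp\Big(-\gamma\sum_{i=s}^{t-1}(\phi(i)-\hat\phi)\Big)\|F(t,s)v\|_P^2,\qquad t\ge s,$$
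is a supermartingale. By (3), its exponential factor is at least $e^{-\gamma\kappa}$. Hence
$$\mathbb E\|F(t,s)v\|_P^2\le e^{\gamma\kappa}\theta^{t-s}\,\mathbb E\|v\|_P^2.$$
Now (7) follows by applying Minkowski's inequality to
$$x(t)=F(t,0)x_0+\sum_{s=1}^{t}F(t,s)w(s-1).\tag{15}$$
∎

**Remark III.5.** For disturbances with finite second moments, the condition in [6] is
$$(1-p(\hat\phi))\beta^2+p(\hat\phi)\alpha^2<1,\tag{16}$$
where $\alpha$ and $\beta$ are induced norms of $A$ and $A+BK$. For $m=1$, any gain, and any norm of the form $\|\cdot\|_P$, this condition implies (6).

Indeed, the two matrices agree on $\ker K$, so Hadamard's inequality gives $M\le\alpha\beta^{n-1}$. Also, (16) forces $\beta<1\le\alpha$. If $p(\hat\phi)\ge1/n$, the arithmetic–geometric mean inequality would make the left side of (16) at least $M^{2/n}\ge1$. Thus $p(\hat\phi)<1/n$, and the same inequality makes it at least $(np(\hat\phi)M^2)^{1/n}$. Finally, $p(n\hat\phi)\le np(\hat\phi)$ by concavity. ◁

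### B. Effects of Pulsed Jamming

The factor $\nu$ cannot be reduced, as the following plants show.

**Example III.1.** Let $1\le m\le n$, $\lambda>1$, $A=\lambda U$, and $B=[e_1,\dots,e_m]$, where $U$ is the cyclic shift of the $n$ coordinates.

If $WA=W$, the orthogonal projector $\Pi$ onto $W$ commutes with $U$, so its diagonal entries all equal $\dim W/n$. Hence
$$\dim WB=\operatorname{rank}B^\top\Pi B\ge\operatorname{tr}B^\top\Pi B=\frac mn\dim W.$$
Equality holds for the whole space, so $\nu=n/m$.

Under constant power $\psi$ and without disturbance, the gain $K=-B^\top A$ multiplies the second moment of every coordinate by $\lambda^{2n}p(\psi)^m$ in $n$ steps. Thus $\psi>\phi_{\rm c}$ implies $\lambda^{2n}p(\psi)^m\ge1$.

Fix such a $\psi$, and take $N=n$ and $W=\operatorname{span}\{e_1^\top\}$ in Lemma III.3. Exactly $m$ exponents in (10) equal one, and the others vanish. Jamming with power $\psi$ in only these $m$ slots of each period therefore defeats every controller. This attack belongs to $\mathcal A(m\psi,\psi/\nu)$. Together with Theorem III.1, this gives
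$$\phi_{\rm v}=\phi_{\rm p}=\phi_{\rm c}/\nu.\qquad◁$$

The ring has a special periodic structure. The next result shows that the effect does not depend on it. For $m=1$, write
$$\det(zI-A)=z^n+a_{n-1}z^{n-1}+\dots+a_0,\qquad\eta\triangleq\frac1M\sum_{k=1}^{n-1}|a_k|.$$
Here $|a_0|=M$. If all eigenvalues have modulus at least $\underline\lambda$, Vieta's formulas give $\eta\le(1+1/\underline\lambda)^n-1$.

**Theorem III.6.** *Let $m=1$, $q\ge1$, and $\hat\phi>0$.*

*(i) Suppose that $\eta<1$ and*
$$p(n\hat\phi)\big((1-\eta)M\big)^q>1.\tag{17}$$
*Then there exist $x_0$ and a blind attack in $\mathcal A(n\hat\phi,\hat\phi)$ such that, with $w=0$, every causal controller gives $\limsup_{t\to\infty}t^{-1}\ln\mathbb E\|x(t)\|^q>0$.*

*(ii) Suppose that $p(n\hat\phi)((1+\eta)M)^q<1$. Then the deadbeat gain keeps $\mathbb E\|x(t)\|^q$ bounded for every $\kappa$, every attack in $\mathcal A(\kappa,\hat\phi)$, and every disturbance with bounded $q$th moments.*

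For small $\eta$, the critical value of $p(n\hat\phi)M^q$ is thus close to one. This includes the first moment, which is the one studied in [6].

Consider also the interference-limited Rayleigh channel, for which $p(\phi)=\phi/(1+\phi)$ in suitable units. Here $\phi_{\rm c}=1/(M^2-1)$. If $(1-\eta)M>1$, Theorems III.1 and III.6 give
$$n\,\frac{(1-\eta)^2M^2-1}{M^2-1}\le\frac{\phi_{\rm c}}{\phi_{\rm v}}\le n.\tag{18}$$
The ratio tends to $n$ as $\underline\lambda\to\infty$, uniformly over single-input plants of order $n$.

The attack exploits the following fact. In companion coordinates, a large entry returns $n$ steps later, multiplied by $M$, unless the packet in that slot arrives or the controller cancels the entry earlier. Early cancellation creates another large entry. The jammer usually aims $n$ slots ahead, and occasionally shifts its timing to cover the second possibility.

*Proof of Theorem III.6.* In controllable canonical form with $w=0$, the state is $x(t)=(y(t-n),\dots,y(t-1))^\top$, where
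$$y(t)=z(t)+(1-l(t))u(t),\qquad z(t)\triangleq-\sum_{k=0}^{n-1}a_k\,y(t-n+k).\tag{19}$$

(i) Choose $x_0$ with $y(-1)=1$. Let $\rho=p(n\hat\phi)^{1/q}$ and $\Theta=\eta M+1/\rho$. By (17), $\Theta<M$. Let $d_0,d_1,\dots$ be i.i.d. and drawn in advance, with
$$\mathbb P[d_i=k]=\frac{|a_k|}{\Theta}\quad(1\le k<n),\qquad\mathbb P[d_i=n]=\frac1{\rho\Theta}.$$
Set $\tau_0=-1$ and $\tau_{i+1}=\tau_i+d_i$. The jammer emits the power $n\hat\phi$ at time $\tau_{i+1}$ whenever $d_i=n$, and is silent at all other times. Its pulses are at least $n$ steps apart, so (3) holds with $\kappa=n\hat\phi$.

Fix $i$. Let $\mathcal G_i$ be generated by $d_0,\dots,d_{i-1}$, the controller's seed, and the variables $r(t)$ with $t<\tau_i+n$. The variables $d_i,d_{i+1},\dots$ produce no pulse before time $\tau_i+n$. By causality, $z(\tau_i+n)$ and all $y(t)$ with $t<\tau_i+n$ are therefore $\mathcal G_i$-measurable. The pair $(d_i,r(\tau_i+n))$ has independent components and is independent of $\mathcal G_i$.

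If $d_i=n$, the packet at time $\tau_{i+1}$ is lost with probability $\rho^q$, and in that case $y(\tau_{i+1})=z(\tau_i+n)$. Using Jensen's inequality and then (19), we obtain
$$
\begin{aligned}
\mathbb E\big[|y(\tau_{i+1})|^q\mid\mathcal G_i\big]
&\ge\sum_{k=1}^{n-1}\frac{|a_k|}{\Theta}|y(\tau_i+k)|^q+\frac1{\rho\Theta}\,|\rho\, z(\tau_i+n)|^q\\
&\ge\Theta^{-q}\Big(\sum_{k=1}^{n-1}|a_k||y(\tau_i+k)|+|z(\tau_i+n)|\Big)^q\\
&\ge(M/\Theta)^q\,|y(\tau_i)|^q.
\end{aligned}
$$
Hence $\mathbb E|y(\tau_i)|^q\ge(M/\Theta)^{qi}$. For $i\ge1$ we have $0\le\tau_i<ni$, so
$$\sum_{t=1}^{ni}\mathbb E\|x(t)\|^q\ge(M/\Theta)^{qi},$$
which proves (i).

(ii) The deadbeat control $u(t)=-z(t)$ gives $y(t)=l(t)z(t)$. Take $\gamma$ and $\pi$ from (13) with $\psi=n\hat\phi$, and let $M_+=(1+\eta)M$. Start the undisturbed system at time $s$ from an $\mathcal F_s$-measurable state $v$. For $t\ge s-n$, define
$$f(t)\triangleq\mathbb E\Big[e^{-\gamma\sum_{i=s}^t\phi(i)}\,|y(t)|^q\Big],$$
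where empty sums are zero.

The exponential weight is nonincreasing in $t$. Thus (13) and Jensen's inequality give
$$f(t)\le\pi M_+^q\max_{1\le k\le n}f(t-k),\qquad t\ge s.$$
Since $\pi M_+^q<1$, induction yields $f(t)\le(\pi M_+^q)^{(t+1-s)/n}\,\mathbb E\|v\|^q$. By (3),
$$\mathbb E|y(t)|^q\le e^{\gamma\kappa}\big(p(n\hat\phi)M_+^q\big)^{(t+1-s)/n}\,\mathbb E\|v\|^q,\qquad t\ge s.$$
Minkowski's inequality applied to (15) completes the proof. ∎

### C. Stabilization with Preview of the Jamming Power

The attack above relies on timing that the controller cannot foresee. We now determine what remains of the jammer's advantage when the timing is known.

Let $m=1$. Choose $N\ge1$ such that no quotient of two distinct eigenvalues of $A^N$ is a root of unity. One can take a common multiple of the orders of those quotients of eigenvalues of $A$ that are roots of unity. For a nonempty set $J\subseteq\{0,\dots,N-1\}$, let
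$$W_J\triangleq\{v:\ vA^jB=0\text{ for all }j\ge0\text{ with }(j\bmod N)\notin J\}.$$
These are the linear functions of the state that the input can influence only at delays whose residues lie in $J$. We have $W_JA^N=W_J$. If $W_J\ne\{0\}$, let $M_J\triangleq|\det(A^N|_{W_J})|$.

**Theorem III.7.** *Let $m=1$ and $\hat\phi>0$. If*
$$M_J^2\;p\Big(\frac{N\hat\phi}{|J|}\Big)^{|J|}<1\quad\text{for every }J\text{ with }W_J\ne\{0\},\tag{20}$$
*then for each $\kappa$ there is a linear controller with finite preview that tolerates all blind attacks in $\mathcal A(\kappa,\hat\phi)$. If (20) fails, then $\mathcal A(N\hat\phi,\hat\phi)$ contains a deterministic periodic attack that no controller tolerates.*

*In particular, $\phi_{\rm p}=\phi_{\rm c}$ if no quotient of two distinct eigenvalues of $A$ is a root of unity.*

The length of the preview depends on the plant, the channel, $\hat\phi$, and $\kappa$. The proof rests on the following lemma, which is established in the Appendix.

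**Lemma III.8.** *Suppose that $m=1$ and (20) holds, and fix $\kappa$. There exist $\varepsilon\in(0,1)$ and an integer $L\ge1$ such that, with $\tilde p\triangleq\varepsilon+(1-\varepsilon)p$,*
$$R_{\tilde p(\phi(t))}\circ\cdots\circ R_{\tilde p(\phi(t+L-1))}(I)\preceq\tfrac14I\tag{21}$$
*for every $t$ and every sequence $\phi$ that satisfies (3).*

*Proof of Theorem III.7.* Suppose that (20) holds. Divide time into windows of length $L$. In each window, start from the terminal value $I$, compute $P(t)=R_{\tilde p(\phi(t))}(P(t+1))$ backward, and apply
$$u(t)=-\big(B^\top P(t+1)B\big)^{-1}B^\top P(t+1)Ax(t).$$
Since $\tilde p\ge\varepsilon$ and $A$ is invertible, the matrices $P(t)$ lie in a fixed compact set of positive definite matrices. The gains are therefore bounded.

Since $p\le\tilde p$, the undisturbed state satisfies
$$\mathbb E\big[\|x(t+1)\|_{P(t+1)}^2\mid\mathcal F_t\big]\le\|x(t)\|_{P(t)}^2$$
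within each window. By (21), each full window reduces its second moment by a factor of at least four, and partial windows increase it by at most a fixed factor. Tolerance follows from (15).

Suppose instead that (20) fails for some $J$. Jam with power $N\hat\phi/|J|$ at the times $t\equiv-1-j\pmod N$ with $j\in J$, and remain silent otherwise. For $W=W_J$, the exponents in (10) are at most one on $J$ and zero outside $J$. Hence (10) holds, and Lemma III.3 applies.

For the last statement, take $N=1$. Then (20) is (4) with $\psi=\hat\phi$. ∎

## IV. Numerical Examples

We use the channel from the example in [6], for which $p(\phi)=1-e^{-0.05}/(1+\phi)$.

*1) Gain design.* The plant in that example is
$$A=\begin{bmatrix}0.1&-1\\1.1&1.8\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Both eigenvalues are unstable and $M=1.28$, so $\phi_{\rm c}\approx1.441$. The table compares the guarantees reported in [6], which concern the gain used there, with ours.

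| Source | Disturbance | Guarantee | Average power |
|---|---|---|---|
| [6] | bounded second moment | bounded first moment | 0.10 |
| [6] | bounded | bounded first moment | 0.27 |
| [5], as applied in [6] | none | almost sure convergence | 0.62 |
| Theorem III.1 | bounded second moment | bounded second moment | 0.72 |

The improvement over the first row is not only a matter of choosing the gain. By Remark III.5, condition (16) with a norm $\|\cdot\|_P$ requires $p(\hat\phi)<1/2$ and $4p(\hat\phi)(1-p(\hat\phi))M^2<1$. It thus fails for every gain and every $P$ once $\hat\phi\ge0.172$.

For $\hat\phi=0.7$, (13) gives $\gamma\approx0.2736$ and $\pi\approx0.4116$. Solving $R_\pi(P)=\theta e^{-\gamma\hat\phi}P$ yields
$$P\approx\begin{bmatrix}0.6827&0.6426\\0.6426&1\end{bmatrix},\qquad K\approx\begin{bmatrix}-1.1643&-1.1574\end{bmatrix},\qquad\theta\approx0.9945.$$

*2) The role of preview.* Consider a single-input plant with characteristic polynomial $z^2+a_1z+2$, for which $\phi_{\rm c}\approx0.268$ when $a_1$ is small.

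For $a_1=0$, we have $A^2=-2I$. Theorems III.1 and III.7 give $\phi_{\rm v}=\phi_{\rm p}\approx0.134$.

For $a_1=0.02$, the quotient $\zeta$ of the eigenvalues satisfies $\zeta+\zeta^{-1}=-1.9998$. This is not an algebraic integer, so $\zeta$ is not a root of unity, and the threshold with preview doubles to $\phi_{\rm p}\approx0.268$. Without preview, the threshold hardly moves: Theorems III.1 and III.6 give $0.134\le\phi_{\rm v}\le0.139$.

## V. Conclusion

For concave failure probabilities and window-constrained attacks, varying the jamming power lowers the mean-square stabilizability threshold by at most the factor $\nu$. A static gain provides this guarantee, and ring plants show that it is sharp. For single-input plants with large eigenvalues, an unpredictable pulse train makes condition (6) nearly necessary. Preview removes the advantage for single-input plants without eigenvalue cycles.

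We have not determined $\phi_{\rm v}$ exactly for every plant. For the first plant of Section IV, for instance, our results place it between $0.72$ and $1.45$. The proof of Theorem III.7 also gives no practical estimate of the required preview.

## References

[1] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[2] H. Zhang, P. Cheng, L. Shi, and J. Chen, "Optimal DoS attack scheduling in wireless networked control system," *IEEE Trans. Control Syst. Technol.*, vol. 24, 2016.

[3] J. Qin, M. Li, L. Shi, and Y. Kang, "Optimal denial-of-service attack energy management over an SINR-based network," arXiv:1810.02558.

[4] S. Wang, Y. Gao, and S. Hirche, "Optimal transmission power scheduling for networked control system under DoS attack," arXiv:2406.00540.

[5] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Wireless control under jamming attacks with bounded average interference power," in *Proc. IFAC World Congress*, 2017.

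[6] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Effects of jamming attacks on wireless networked control systems under disturbance," arXiv:1802.01815.

[7] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, 2005.

[8] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, 2007.

[9] H. Ishii, "Stabilization under shared communication with message losses and its limitations," arXiv:0806.3609.

[10] M. K. Simon, J. K. Omura, R. A. Scholtz, and B. K. Levitt, *Spread Spectrum Communications Handbook*. McGraw-Hill, 1994.

[11] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107.

[12] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[13] W. M. Schmidt, "The zero multiplicity of linear recurrence sequences," *Acta Math.*, vol. 182, pp. 243–282, 1999.

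## Appendix

Here we prove Lemma III.8. Lemma III.2 shows that the determinant of the Riccati iterates decays, but we need the largest eigenvalue to decay. We show that the product of the eigenvalues above any large spectral gap decays as well.

We use the following theorem of Schmidt [13]. *For each $n$ there is a number $Z_n$ with this property: if a complex linear recurrence sequence of order at most $n$ is not identically zero, its characteristic roots are nonzero, and no quotient of two distinct roots is a root of unity, then it has at most $Z_n$ zeros.*

Fix $\varepsilon\in(0,1)$ such that (20) holds with $\tilde p$ in place of $p$. Call $(\pi_0,\dots,\pi_{H-1})$ *admissible* if $\pi_j=\tilde p(\phi_j)$ for some $\phi_j\ge0$ with $\sum_j\phi_j\le\kappa+\hat\phi H$. Let $b_j\triangleq A^jB$, which is nonzero.

**Lemma A.1.** *There exist $H\ge1$ and $\delta>0$ with the following property. For every $k\in\{1,\dots,n\}$ and every $G\in\mathbb R^{k\times n}$ with orthonormal rows, there is a set $S\subseteq\{0,\dots,H-1\}$ such that $\|Gb_j\|\ge\delta\|b_j\|$ for $j\in S$, and every admissible sequence satisfies*
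$$\det\big(GA^H(GA^H)^\top\big)\prod_{j\in S}\pi_j\le4^{-n-1}.\tag{22}$$

*Proof.* Let $H$ be a multiple of $N$. Given $G$, let $J$ be the set of residues modulo $N$ of the integers $j\ge0$ with $Gb_j\ne0$. It is nonempty by controllability, and the rows of $G$ lie in $W_J$. Let $S=\{j<H:Gb_j\ne0\}$.

For each $i\in J$, some row $v$ of $G$ gives a sequence $h\mapsto v(A^N)^hb_i$ that is not identically zero. By the choice of $N$, Schmidt's theorem applies to it. Hence $S$ contains all but at most $NZ_n$ of the $|J|H/N$ indices $j<H$ with residue in $J$. Since $\pi_j\ge\varepsilon$ and $\ln\tilde p$ is concave and nondecreasing,
$$\prod_{j\in S}\pi_j\le\varepsilon^{-NZ_n}\,\tilde p\Big(\frac{N(\hat\phi+\kappa/H)}{|J|}\Big)^{|J|H/N}.$$

The determinant in (22) is at most the squared norm of the $k$th exterior power of $(A^N|_{W_J})^{H/N}$. All eigenvalues have modulus at least one, so the $k$th exterior power of $A^N|_{W_J}$ has spectral radius at most $M_J$. By Gelfand's formula, the determinant is at most $M_J^{2H/N}e^{o(H)}$.

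There are finitely many pairs $(J,k)$. By (20) for $\tilde p$, the left side of (22) therefore tends to zero as $H\to\infty$, uniformly in $G$ and in the admissible sequence. Fix $H$ such that it is always at most $4^{-n-1}/2$.

By continuity, the set $S$ chosen for $G$ has both required properties on a neighborhood of $G$, for some $\delta>0$. The matrices with orthonormal rows form a compact set for each $k$, so a finite subcover gives a common $\delta$. ∎

For $P\succeq0$, let $\sigma_1(P)\ge\dots\ge\sigma_n(P)$ be its eigenvalues. Set $D_k(P)\triangleq\sigma_1(P)\cdots\sigma_k(P)$, with $D_0=1$ and $\sigma_{n+1}=0$.

**Lemma A.2.** *There exists $\Lambda>1$ with the following property. Let $P\succ0$, and let $Q=R_{\pi_{H-1}}\circ\dots\circ R_{\pi_0}(P)$ for an admissible sequence. If $1\le k\le n$ and $\sigma_k(Q)\ge\Lambda\sigma_{k+1}(Q)$, then $D_k(Q)\le D_k(P)/2$.*

*Proof.* Write the $j$th iterate as $(A^j)^\top Y_jA^j$. Then $Y_0=P$ and
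$$Y_{j+1}=Y_j-(1-\pi_j)\frac{Y_jb_jb_j^\top Y_j}{b_j^\top Y_jb_j},\qquad\varepsilon^HP\preceq Y_j\preceq P.\tag{23}$$
Each ratio $\sigma_i(Q)/\sigma_i(P)$ with $i\le n$ thus lies between $\varepsilon^H\|A^{-H}\|^{-2}$ and $\|A^H\|^2$.

By homogeneity, assume $\sigma_k(P)=1$, and let $\omega=\sigma_{k+1}(P)$. A large enough $\Lambda$ makes $\omega$ as small as we wish. The smallness required below depends only on $A$, $H$, $\varepsilon$, and $\delta$.

Let the rows of $G$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $P$, and take $S$ from Lemma A.1. Set $X_j=GY_jG^\top$. Then $X_j\succeq\varepsilon^HI$ and $\det X_0=D_k(P)$. By (23) and the determinant formula for a rank-one update,
$$\frac{\det X_{j+1}}{\det X_j}=\pi_j+(1-\pi_j)\xi_j,\qquad\xi_j\triangleq\min_{y\in\mathbb R^k}\frac{\|b_j-G^\top y\|_{Y_j}^2}{\|b_j\|_{Y_j}^2}\in[0,1].$$
For $j\in S$, choose $y=Gb_j$. The numerator is then at most $\omega\|b_j\|^2$, and the denominator is at least $\varepsilon^H\delta^2\|b_j\|^2$. Since $\pi_j\ge\varepsilon$, for small $\omega$ we obtain
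$$\det X_H\le2D_k(P)\prod_{j\in S}\pi_j.\tag{24}$$

Splitting a vector into its components in the range of $G^\top$ and in $\ker G$ gives $Y_H\preceq2G^\top X_HG+2\omega I$. Therefore
$$Q\preceq2Q'+2\omega\|A^H\|^2I,\qquad Q'\triangleq(GA^H)^\top X_H\,GA^H.$$
The $k$ nonzero eigenvalues of $Q'$ are at least $\varepsilon^H\|A^{-H}\|^{-2}$, and their product is $\det X_H\cdot\det(GA^H(GA^H)^\top)$. For small $\omega$, it follows that $\sigma_i(Q)\le4\sigma_i(Q')$ for $i\le k$. By (22) and (24),
$$D_k(Q)\le4^k\cdot2\cdot4^{-n-1}D_k(P)\le D_k(P)/2.\qquad∎$$

*Proof of Lemma III.8.* Define
$$\Phi(P)\triangleq\max_{0\le k\le n}\Lambda^{-k(n-k)}D_k(P).$$
Let $P$ and $Q$ be as in Lemma A.2, and let $k$ attain the maximum in $\Phi(Q)$. If $k=0$, then $\Phi(Q)=1$. If $0<k<n$, comparison with the terms for $k-1$ and $k+1$ gives
$$\sigma_k(Q)\ge\Lambda^{n-2k+1},\qquad\sigma_{k+1}(Q)\le\Lambda^{n-2k-1},$$
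so Lemma A.2 applies. It also applies if $k=n$. In all cases,
$$\Phi(Q)\le\max\{1,\Phi(P)/2\}.\tag{25}$$

Let $a=4\Lambda^{n-1}$, $h=\lceil n\log_2a\rceil$, and $L=hH$. By (3), the composition in (21) consists of $h$ admissible blocks. Apply it to $aI$, for which $\Phi(aI)=a^n$. By (25), the result has $\Phi\le1$, so its largest eigenvalue is at most $\Lambda^{n-1}=a/4$. Dividing by $a$ proves (21). ∎
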